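# A short proof of the complexity of a first-order regularized method for order-value optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order-value function returns the $p$th smallest of $m$ given functions. Álvarez and Birgin proposed a quadratically regularized method for minimizing it on a box and stated an $O(\delta^{-2}\epsilon^{-2})$ iteration bound for an approximate optimality condition $C(\delta,\epsilon)$. This paper gives a short proof of that bound, assuming bounded, Lipschitz continuous gradients and an objective bounded below. The proof counts function values instead of tracking their order. It needs no assumption on Lagrange multipliers, and its constants have no explicit dependence on the dimension. As in the original proof, the bound concerns a residual whose multipliers are complementary to the next iterate. An example shows that the original statement is false if complementarity at the current iterate is required. The same bound does hold for the condition $C(2\delta,2\epsilon)$ taken entirely at the next iterate.

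**Keywords:** Order-value optimization, quadratic regularization, worst-case complexity.

**Mathematics Subject Classification:** 90C30, 65K05, 90C60.

## 1 Introduction

The order-value function of order $p$ assigns to each $x$ the $p$th smallest of the numbers $f_1(x),\dots,f_m(x)$. In general it is neither smooth nor convex. Its minimization models value-at-risk problems and parameter estimation with $m-p$ discarded observations.

In [2], a method of Cauchy type with asymptotic convergence guarantees was given for this problem. In [3], the related low order-value problem, which minimizes the sum of the $p$ smallest values, was studied. A derivative-free method for low order-value optimization, with complexity bounds, appears in [9]. In [1], Álvarez and Birgin combined the model of [2] with regularization, following the line of [4, 6]. Their main result, [1, Theorem 3.6], bounds the regularization parameter, the number of evaluations per iteration, and the number of iterations. We know of no other proof of it.

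The main work in [1] is to show that a large regularization parameter forces sufficient descent. The step is bounded through Lagrange multipliers, which are obtained from a constraint qualification and assumed to be uniformly bounded. The positions of the function values are then followed from the current point to the trial point, and a rearrangement lemma from [2] is applied. We show that none of this is needed. It suffices to exhibit $p$ functions whose new values do not exceed the target, and the step can be bounded directly from the model.

The ingredients are familiar. Describing a quantile by a count is standard in value-at-risk optimization; see, for example, [11]. Bounding a sorted objective by means of the currently smallest functions underlies the methods of [3, 8]. We keep from [1] the Taylor estimate for the nearly active functions and the final summation. The simplification lies in the descent argument, Theorem 3.1 below.

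The statement of [1, Theorem 3.6] needs two corrections. First, its bound on the regularization parameter presupposes that the initial parameter does not already exceed that bound. Second, it refers to the optimality condition at $x^k$, whereas its proof estimates a residual with gradients at $x^k$ and multipliers complementary to $x^{k+1}$. Read literally, the statement is false. We prove all three bounds, with constants at least as good, for the residual used in that proof. We also recover the conclusion that a point satisfying $C(\delta,\epsilon)$, exactly as defined in [1], can be computed in $O(\delta^{-2}\epsilon^{-2})$ iterations. For this it suffices to run the method with $\delta/2$.

Section 2 recalls the method. Section 3 contains the complete proof. Section 4 presents the counterexample to the literal statement, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{conv}$ for the convex hull.

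## 2 The regularized first-order method

Fix $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ and $p\in\{1,\dots,m\}$. Let $f(x)$ be the $p$th smallest of $f_1(x),\dots,f_m(x)$, counted with multiplicity. Equivalently, for every $t\in\mathbb R$,

$$
f(x)\le t\quad\Longleftrightarrow\quad f_i(x)\le t\ \text{ for at least } p \text{ indices } i. \tag{1}
$$

The problem is to minimize $f$ on the box $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}$, where $\ell_i<u_i$ for all $i$. We allow infinite bounds.

For $x,y\in\Omega$ and $\delta,\sigma>0$, the set of nearly active indices and the regularized model are

$$
I(x,\delta)=\{i \mid |f_i(x)-f(x)|\le\delta\},\qquad
\Psi(y;x,\delta,\sigma)=\max_{i\in I(x,\delta)}\nabla f_i(x)^T(y-x)+\frac\sigma2\|y-x\|^2 .
$$

The set $I(x,\delta)$ is never empty. The model is continuous and strongly convex in $y$, so it has a unique minimizer on $\Omega$. The following is the method of [1].

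**Algorithm 2.1.** Choose $\delta>0$, $\sigma_{\min}>0$, $\alpha\in(0,1)$, $\gamma>1$, and $x^0\in\Omega$. Set $k\leftarrow0$.

**Step 1.** Set $\sigma\leftarrow\sigma_{\min}$.

**Step 2.** Let $y$ minimize $\Psi(\cdot\,;x^k,\delta,\sigma)$ on $\Omega$.

**Step 3.** If the inequality

$$
f(y)\le f(x^k)-\alpha\|y-x^k\|^2 \tag{2}
$$

fails, set $\sigma\leftarrow\gamma\sigma$ and return to Step 2.

**Step 4.** Set $x^{k+1}=y$, $\sigma_k=\sigma$, and $k\leftarrow k+1$. Return to Step 1.

## 3 Descent and complexity

We first show that (2) holds whenever $\sigma$ is large, and then count iterations. The following hypotheses are Assumptions A1, A3, and A4 of [1], renumbered.

**Assumption A1.** *Each $f_i$ is continuously differentiable on $\Omega$.*

**Assumption A2.** *There is $c_\nabla>0$ such that $\|\nabla f_i(x)\|\le c_\nabla$ for all $i$ and all $x\in\Omega$.*

**Assumption A3.** *There is $L>0$ such that $\|\nabla f_i(y)-\nabla f_i(x)\|\le L\|y-x\|$ for all $i$ and all $x,y\in\Omega$.*

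For $x,y\in\Omega$ and $s=y-x$, integration along the segment from $x$ to $y$ gives

$$
|f_i(y)-f_i(x)|\le c_\nabla\|s\|
\qquad\text{and}\qquad
f_i(y)\le f_i(x)+\nabla f_i(x)^Ts+\frac L2\|s\|^2. \tag{3}
$$

**Theorem 3.1.** *Let Assumptions A1–A3 hold, and set $M=\max\{L+2\alpha,\ 4c_\nabla^2/\delta\}$. If $x,y\in\Omega$, $\sigma\ge M$, and $\Psi(y;x,\delta,\sigma)\le0$, then*

$$
f(y)\le f(x)-\alpha\|y-x\|^2 .
$$

*Proof.* Put $s=y-x$. The hypothesis on $\Psi$ says that

$$
\nabla f_i(x)^Ts\le-\frac\sigma2\|s\|^2\quad\text{for all } i\in I(x,\delta). \tag{4}
$$

By the Cauchy–Schwarz inequality, $\frac\sigma2\|s\|^2\le c_\nabla\|s\|$. Since $\sigma\ge M$, it follows that

$$
\alpha\|s\|^2\le c_\nabla\|s\|\le 2c_\nabla^2/\sigma\le\delta/2. \tag{5}
$$

Consider any index $i$ with $f_i(x)\le f(x)$. If $i\in I(x,\delta)$, then (3) and (4) give

$$
f_i(y)\le f(x)-\frac{\sigma-L}{2}\|s\|^2\le f(x)-\alpha\|s\|^2 .
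$$

Otherwise $f_i(x)<f(x)-\delta$, and (3) and (5) give

$$
f_i(y)\le f(x)-\delta/2\le f(x)-\alpha\|s\|^2 .
$$

There are at least $p$ such indices, so the conclusion follows from (1). □

To state the optimality condition, let $G(x,\delta)=\operatorname{conv}\{\nabla f_i(x)\mid i\in I(x,\delta)\}$, and let

$$
N(y)=\{v\in\mathbb R^n\mid v_i<0\text{ only if }y_i=\ell_i,\ \text{ and } v_i>0\text{ only if }y_i=u_i\}
$$

be the normal cone to $\Omega$ at $y$. Its elements are exactly the differences $\nu^u-\nu^\ell$ of nonnegative multipliers for the upper and lower bounds that are complementary to $y$.

**Definition 3.1.** *A pair $(x,y)\in\Omega\times\Omega$ satisfies $C(\delta,\epsilon)$ if $\|g+v\|\le\epsilon$ for some $g\in G(x,\delta)$ and $v\in N(y)$. A point $x$ satisfies $C(\delta,\epsilon)$ if the pair $(x,x)$ does.*

The condition for points is [1, Definition 3.3]. The residual estimated in the proof of [1, Theorem 3.6] is that of the pair $(x^k,x^{k+1})$. We can now prove the main result.

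**Theorem 3.2.** *Let Assumptions A1–A3 hold, let $f\ge f_{\rm low}$ on $\Omega$, and let $\epsilon>0$. Then Algorithm 2.1 is well defined, and*

$$
\sigma_k\le\bar\sigma\equiv\max\{\sigma_{\min},\gamma M\}\quad\text{for all }k. \tag{6}
$$

*Iteration $k$ evaluates $f$ at $1+\log_\gamma(\sigma_k/\sigma_{\min})$ trial points. Moreover, with the exception of at most*

$$
K=\left\lfloor\frac{\bar\sigma^2}{\alpha}\cdot\frac{f(x^0)-f_{\rm low}}{\epsilon^2}\right\rfloor \tag{7}
$$

*indices $k$, we have $\|x^{k+1}-x^k\|\le\epsilon/\bar\sigma$ and the pair $(x^k,x^{k+1})$ satisfies $C(\delta,\epsilon)$.*

*Proof.* The model vanishes at $x^k$, so it is nonpositive at every trial point. By Theorem 3.1, every rejected value of $\sigma$ is smaller than $M$. The values tried are $\sigma_{\min},\gamma\sigma_{\min},\gamma^2\sigma_{\min},\dots$, so each iteration terminates, and (6) and the evaluation count follow.

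Put $s^k=x^{k+1}-x^k$. Summing (2) gives $\alpha\sum_k\|s^k\|^2\le f(x^0)-f_{\rm low}$. Hence $\|s^k\|>\epsilon/\bar\sigma$ for at most $K$ indices.

Finally, $y=x^{k+1}$, together with a suitable $w\in\mathbb R$, solves

$$
\text{Minimize } w+\frac{\sigma_k}{2}\|y-x^k\|^2\ \text{ subject to }\ y\in\Omega,\quad \nabla f_i(x^k)^T(y-x^k)\le w\ \text{ for } i\in I(x^k,\delta). \tag{8}
$$

A minimizer of a smooth function under linear constraints always satisfies the KKT conditions [7, Chapter 12]. Stationarity in $w$ says that the nonnegative multipliers of the constraints indexed by $I(x^k,\delta)$ sum to one. Stationarity in $y$ then reads

$$
\sigma_ks^k+g+v=0\quad\text{with } g\in G(x^k,\delta),\ v\in N(x^{k+1}).
$$

Thus $\|g+v\|=\sigma_k\|s^k\|\le\epsilon$ whenever $\|s^k\|\le\epsilon/\bar\sigma$. □

**Remark.** The bounds in [1, Theorem 3.6] are those above with $\bar\sigma$ replaced by

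$$
\hat\sigma=\gamma\max\{L+2\alpha,\ 9c_x^2/(2\delta)\},\qquad c_x=nc_\nu+c_\nabla,
$$

where $c_\nu$ is an assumed uniform bound on the multipliers of the box constraints. Since $\sigma_k\ge\sigma_{\min}$, the assertion $\sigma_k\le\hat\sigma$ requires $\sigma_{\min}\le\hat\sigma$. In that case $c_x\ge c_\nabla$ gives $\bar\sigma\le\hat\sigma$, so Theorem 3.2 also holds with the constants of [1].

The next result passes from pairs to points. Part (b) adapts a standard device for projected gradient methods; see, for example, [5].

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2, both of the following hold for all but at most $K$ indices $k$.*

*(a) The point $x^k$ satisfies $C(\delta,\epsilon)$, provided that every bound active at $x^{k+1}$ is also active at $x^k$. This proviso is automatic if $\Omega=\mathbb R^n$.*

*(b) The point $x^{k+1}$ satisfies $C(2\delta,2\epsilon)$.*

*Proof.* Let $\|s^k\|\le\epsilon/\bar\sigma$, and take $g$ and $v$ as above. In (a) we have $N(x^{k+1})\subseteq N(x^k)$, which proves the claim.

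For (b), we may assume $\epsilon<c_\nabla$, since otherwise every point satisfies the condition with a zero normal vector. Then $c_\nabla\|s^k\|\le c_\nabla^2/M\le\delta/4$. By (3), each $f_i$ changes by at most $\delta/4$ from $x^k$ to $x^{k+1}$, and by (1) so does $f$. Therefore $I(x^k,\delta)\subseteq I(x^{k+1},2\delta)$. Evaluating the gradients in $g$ at $x^{k+1}$, with the same weights, gives $g'\in G(x^{k+1},2\delta)$ with $\|g'+v\|\le\epsilon+L\|s^k\|\le2\epsilon$. □

Apply part (b) with $\delta/2$ and $\epsilon/2$, keeping the other data fixed. For small $\delta$ and $\epsilon$, Algorithm 2.1 with parameter $\delta/2$ then reaches a point satisfying $C(\delta,\epsilon)$ in $O(\delta^{-2}\epsilon^{-2})$ iterations. Each iteration uses $O(|\log\delta|)$ evaluations of $f$.

## 4 An illustrative example

This section shows that the proviso in Corollary 3.1(a) cannot be removed. All hypotheses of [1] hold in the example, yet no iterate satisfies $C(\delta,\epsilon)$ as a point. The iterates alternate between two faces of the box, as in the classical zigzagging phenomenon [10].

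Let $n=m=3$, $p=1$, $\Omega=[0,1]^2\times[-1,1]$, and

$$
\begin{aligned}
f_1(x)&=\tfrac34x_3^2+x_1+x_2,\\
f_2(x)&=\tfrac34x_3^2+1-3x_2+5\min\{x_3,0\}^2,\\
f_3(x)&=\tfrac34x_3^2+1-3x_1+5\max\{x_3,0\}^2 .
\end{aligned}
$$

Assumptions A1–A3 hold, and $f$ is bounded below on $\Omega$.

**Proposition 4.1.** *Apply Algorithm 2.1 to this problem with $\delta=\sigma_{\min}=1$, $\alpha=1/2$, any $\gamma>1$, and $x^0=(1/4,0,1/2)$. Then every first trial point is accepted, the multipliers of the box constraints are at most $3/4$, and no point $x^k$ satisfies $C(1,\epsilon)$ for any $\epsilon<3/5$.*

*Proof.* Consider an iterate $x=(z^2,0,z)$ with $0<z\le1/2$. Then

$$
f_1(x)=\tfrac74z^2,\qquad f_2(x)=f_1(x)+1-z^2,\qquad f_3(x)=f_1(x)+1+z^2 .
$$

Thus $f(x)=\frac74z^2$ and $I(x,1)=\{1,2\}$. The relevant gradients are $\nabla f_1(x)=(1,1,\frac32z)$ and $\nabla f_2(x)=(0,-3,\frac32z)$, so $G(x,1)$ consists of the vectors

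$$
g_\mu=(\mu,\ 4\mu-3,\ \tfrac32z),\qquad 0\le\mu\le1 .
$$

Every $v\in N(x)$ has $v_1=0$ and $v_2\le0$. If $\mu\ge3/5$, the first entry of $g_\mu+v$ is at least $3/5$. Otherwise its second entry is at most $-3/5$. Hence $x$ does not satisfy $C(1,\epsilon)$ for $\epsilon<3/5$.

We claim that the next iterate is $y=(0,\frac14z^2,-\frac12z)$. For $s=y-x=(-z^2,\frac14z^2,-\frac32z)$ we have $\nabla f_1(x)^Ts=\nabla f_2(x)^Ts=-3z^2$. Taking $\mu=\frac34-\frac1{16}z^2$ gives

$$
-(s+g_\mu)=\left(-\tfrac34+\tfrac{17}{16}z^2,\ 0,\ 0\right)\in N(y).
$$

These are the KKT conditions of the convex problem (8) with regularization parameter $1$. So $y$ is the first trial point, and its only nonzero box multiplier lies in $(0,3/4)$.

The isometry $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$ preserves $\Omega$ and $f_1$ and exchanges $f_2$ and $f_3$. It maps $y$ to $((z/2)^2,0,z/2)$. Consequently $f(y)=\frac7{16}z^2$, and

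$$
\alpha\|s\|^2=\tfrac{17}{32}z^4+\tfrac98z^2\le\tfrac{161}{128}z^2<\tfrac{21}{16}z^2=f(x)-f(y).
$$

Thus $y$ is accepted. Up to this symmetry of the problem, $y$ has the same form as $x$, with $z/2$ in place of $z$. Induction from $z=1/2$ completes the proof. □

## 5 Final remarks

The complexity of Algorithm 2.1 rests on one observation about the functions whose values do not exceed $f(x^k)$. For large $\sigma$, those within $\delta$ of $f(x^k)$ decrease because they appear in the model, and the others cannot rise far enough to matter. Their order after the step is irrelevant. The proof of Theorem 3.1 uses no property of $\Omega$ other than convexity, and no property of the trial point other than feasibility and a nonpositive model value. It may therefore be useful in analyzing variants with general convex constraints or inexactly solved subproblems.
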